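# Attitude Regulation of Unknown, Possibly Undamped Flexible Spacecraft under Smooth Disturbances by Gyroscopic Probing

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study rest-to-rest attitude control of a flexible spacecraft with finitely many modes. Only the attitude and the angular velocity are measured, and neither the parameters nor the disturbance are known. We show that exact regulation needs neither structural damping nor a nonresonance condition, provided the model retains the gyroscopic torque of the appendages. Through this term, a probing torque of vanishing amplitude and growing frequency reveals the total angular momentum, and hence the disturbance. One smooth time-varying law of order 24 then drives the attitude error, the angular velocity and all modal coordinates to zero from every initial state, with bounded torque. It applies whenever every undamped mode is coupled to the hub and the disturbance is bounded with a bounded, Hölder continuous derivative. Measurements are assumed exact, and the estimator gains grow without bound. Freezing the gains gives any prescribed accuracy on bounded sets of initial states and disturbances. When a mode is undamped, the result is sharp in two respects. No law with bounded torque handles all bounded Lipschitz disturbances, and without the gyroscopic term no law handles even all single sinusoids.

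**Index Terms—** Flexible spacecraft, attitude control, vibration suppression, disturbance rejection, signal injection.

## I. Introduction

The attitude actuators of a flexible spacecraft must cancel the environmental torque and remove the vibration of the appendages. These tasks conflict. A law that cancels every torque on the hub also cancels the reaction torque of the appendages, and a hub at rest draws no energy from them.

For rigid spacecraft with uncertain inertia, internal models reject sinusoidal disturbances exactly, with known frequencies [2] or unknown ones [3]. For flexible spacecraft without disturbances, passive feedback suppresses vibration without modal sensors [4], [5]. Exact rejection was obtained in [6] for known inertia and frequencies. Bao, Lu, Deng and Chen [1] allow both to be unknown. Their design uses the coupling and damping matrices and the number of tones, and it assumes positive definite damping.

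Recent regulation theory treats linear satellite models [7] and passive linear systems [8] with known frequencies. An unknown number of frequencies is handled in [9] for a known linear plant under a nonresonance condition. Time-varying tones are handled in [10] for a known nonlinear plant whose full state is measured. None of these results covers an unmeasured, undamped mode whose frequency may occur in the disturbance. In linear theory this case is unsolvable. The modal frequency is a transmission zero, and unknown-input observers require stable zeros [11]. Seen from the hub, the vibration is then indistinguishable from a disturbance.

In this paper we show that the nonlinear spacecraft does distinguish them. A vibrating appendage carries angular momentum, so it exerts a gyroscopic torque when the hub turns. This term belongs to the standard model [5], but it vanishes on linearization and is omitted in [1]. Our results are as follows.

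1. With the gyroscopic term, one law achieves global regulation, vibration suppression and exact rejection of all bounded disturbances with bounded Hölder derivative (Theorem 3.1). It uses no parameter values or bounds. The damping may be zero if the undamped modes are coupled to the hub. With exponentially growing gains, convergence is exponential at a rate that stays positive as the damping vanishes.
2. With the gains frozen at a sufficiently late time, the law is periodic and achieves any prescribed accuracy on bounded sets of data (Theorem 3.2).
3. If a mode is undamped, the gyroscopic term is indispensable and the smoothness exponent is optimal. Moreover, no autonomous law with bounded states works from all initial states (Theorem 3.3).

Several tools are borrowed. Obtaining an additional output by high-frequency injection originates in sensorless motor control [12] and was developed generally in [13], [14]. Probes with growing frequency are used in extremum seeking [15]. The momentum observer comes from [16], and saturating a high-gain estimate comes from [17]. What is new, to our knowledge, is that the skew-symmetric part of the response to a probe determines the angular momentum without a model, and that this removes the resonance obstruction.

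Section II states the problem. Section III gives the design, its analysis and the impossibility results. Section IV discusses an example, and Section V concludes.

**Notation.** We write $a^\times b=a\times b$. The standard basis of $\mathbb R^3$ is $e_1,e_2,e_3$, and $\operatorname{adj}$ denotes the adjugate. The mean over $\varphi\in[0,2\pi]$ is $\langle\cdot\rangle$. The letter $c$ denotes positive constants that may change from line to line.

## II. Problem Formulation and Preliminaries

Let $q=\operatorname{col}(q_v,q_4)$ be the unit quaternion of the error relative to a constant desired attitude, and let $\omega$ be the angular velocity. Then

$$\dot q_v=\tfrac12(q_4I+q_v^\times)\omega,\qquad \dot q_4=-\tfrac12q_v^T\omega. \tag{1}$$

With modal coordinates $\eta\in\mathbb R^n$, control torque $u$ and disturbance $d$, the dynamics are

$$\begin{aligned}J\dot\omega+\delta\ddot\eta+\omega\times(J\omega+\gamma\,\delta\dot\eta)&=u+d,\\ \ddot\eta+C\dot\eta+K\eta&=-\delta^T\dot\omega .\end{aligned} \tag{2}$$

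The standard model has $\gamma=1$. The truncated model of [1] has $\gamma=0$.

**Assumption 2.1.** The matrices $J,C,K$ are symmetric, with $J_0:=J-\delta\delta^T>0$, $K>0$ and $C\ge0$. No eigenvector $z$ of $K$ satisfies both $\delta z=0$ and $Cz=0$.

The last condition is necessary, since otherwise $z^T\eta$ is a free oscillator for every $u$. We say that *a mode is undamped* if $Kz=\nu^2z$ and $Cz=0$ for some unit vector $z$ and some $\nu>0$.

The disturbance may depend on time and attitude. For $1<\beta\le2$, let $\mathcal D^\beta$ be the set of bounded functions $d(t,q)$ on $[0,\infty)\times\mathbb R^4$ whose first derivatives are bounded and uniformly Hölder continuous with exponent $\beta-1$. Let $\mathcal D^1$ be the set of bounded Lipschitz functions. Every finite sum of constants and sinusoids lies in $\mathcal D^2$. Along a solution, $d$ stands for $d(t,q(t))$.

**Problem 2.1.** Given a class $\mathcal D$, find a law that computes $u(t)$ from $t$ and the past of $(q,\omega)$ and has the following property. For every $d\in\mathcal D$ and every initial state of the spacecraft, the solution exists for all $t\ge0$, the torque $u$ is bounded, and

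$$\lim_{t\to\infty}(q_v,\omega,\eta,\dot\eta)=0 .$$

Both quaternions with $q_v=0$ represent the desired attitude.

Let $\psi=\dot\eta+\delta^T\omega$, and let $h=J\omega+\delta\dot\eta=J_0\omega+\delta\psi$ be the total angular momentum. For $\gamma=1$, system (2) becomes

$$\dot h=u+d-\omega\times h,\qquad \dot\eta=\psi-\delta^T\omega,\qquad \dot\psi=-K\eta-C\dot\eta. \tag{3}$$

We put $P=J_0^{-1}$, $x=\operatorname{col}(\omega,\eta,\psi)$ and $y=\operatorname{col}(x,q_v)$.

**Remark 2.1.** The model with $\gamma=1$ is exact for a hub carrying balanced rotors on torsional springs. For general appendages it neglects the dependence of the inertia on the deformation. All our statements concern (2).

## III. Main Results

Throughout Sections III-A to III-D, we take $\gamma=1$, $1<\beta\le2$ and $d\in\mathcal D^\beta$, and Assumption 2.1 holds.

### A. Probe and Estimator Design

Choose smooth nondecreasing functions $\tau(t),\Omega(t)\ge1$ such that, for some $c$,

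- **(S1)** $|\dot\tau|+|\ddot\tau|\le c\tau$ and $|\dot\Omega|+|\ddot\Omega|\le c\Omega$;
- **(S2)** $\tau^{20}\le c\,\Omega^{\beta-1}$;
- **(S3)** $1+t\le c\tau$.

For $\beta=2$ one may take $\tau=1+t$ and $\Omega=\tau^{20}$. The pair $\tau=1+t$, $\Omega=e^t$ works for all $\beta>1$ at once. We have not optimized the exponents.

Set $\mu=\tau^2$, $\lambda=\tau^5$ and $\varphi(t)=\int_0^t\Omega$. Define

$$\begin{aligned}b_0&=\operatorname{col}(\sin\varphi,\tfrac12\sin2\varphi,\tfrac13\sin3\varphi),\\ b_1&=\operatorname{col}(\cos\varphi,\cos2\varphi,\cos3\varphi),\\ b_2&=\operatorname{col}(\sin\varphi,2\sin2\varphi,3\sin3\varphi).\end{aligned} \tag{4}$$

If $N$ is a $3\times3$ matrix with skew part $\frac12(N-N^T)=m^\times$, orthogonality gives

$$\langle b_1b_1^T\rangle=\tfrac12I,\qquad \langle b_2\times Nb_1\rangle=0,\qquad \langle b_2\times Nb_0\rangle=\tfrac12\sum_j e_j\times Ne_j=m. \tag{5}$$

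For any $k_1,k_2>0$, the control torque is

$$u=-k_1q_v-k_2\omega-\hat d+\tau^{-1}b_1. \tag{6}$$

The last term is the probe. The estimate $\hat d$ is built in three stages.

*1) Demodulation.* For $\ell\in\{\lambda,\mu\}$, let $F_\ell f$ denote a solution of $\frac{d}{dt}F_\ell f=\ell\,(f-F_\ell f)$. We form

$$X=F_\lambda[\,2\tau\,\dot\omega\,b_1^T\,],\qquad Y=F_\lambda^2[\,\tau\Omega\,b_2\times\dot\omega\,]. \tag{7}$$

No measurement of $\dot\omega$ is needed, because (7) is realized by

$$\begin{aligned}X&=\Xi+2\lambda\tau\,\omega b_1^T, & \dot\Xi&=-\lambda X-2\omega\,\tfrac{d}{dt}(\lambda\tau b_1)^T,\\ Y_1&=\xi+\lambda\tau\Omega\,b_2\times\omega, & \dot\xi&=-\lambda Y_1-\tfrac{d}{dt}(\lambda\tau\Omega b_2)\times\omega,\\ && \dot Y&=\lambda(Y_1-Y).\end{aligned} \tag{8}$$

*2) Inertia and momentum estimates.* With $\Theta(N)=\frac12\big((\operatorname{tr}N)I-N\big)$, let

$$\hat J=(X^TX+\Omega^{-1}I)^{-1}X^T,\qquad \hat h=\operatorname{adj}(\hat J)\,Y+\Theta(\hat J)\,\omega. \tag{9}$$

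*3) Disturbance estimate.* Let

$$\begin{aligned}\dot\zeta&=u-\omega\times\hat h+d_0, & d_0&=\mu(\hat h-\zeta),\\ \dot v&=\mu\Big(\frac{d_0}{\sqrt{1+|d_0|^2/\tau}}-v\Big), & \dot{\hat d}&=\mu(v-\hat d).\end{aligned} \tag{10}$$

The law (6), (8)–(10) is smooth. Its state $(\Xi,\xi,Y,\zeta,v,\hat d)$ has dimension 24, whatever the number of modes.

### B. Convergence of the Estimates

A *weight* is a function $w=\tau^i\Omega^j$ with real $i,j$. By (S1), $|\dot w|+|\ddot w|\le cw$. In particular, $w(s)/w(t)$ is bounded for $|s-t|\le2\pi$.

We write $f=O(w)$ if $|f(t)|\le cw(t)$ on the interval $[0,t_1)$ under consideration. For $0<r\le2$, we write $f=O_r(w)$ if the Hölder norm of order $r$ on $[t,t+1]\cap[0,t_1)$ is at most $cw(t)$. Order 1 means Lipschitz, and order 2 means having a Lipschitz derivative. These bounds multiply, and $w=O_2(w)$.

The constants may depend on the spacecraft, the design, the constants in the hypotheses, and bounds on the initial state and on the norm of $d$. They do not depend on $t_1$.

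**Lemma 3.1.** Let $F=F_\ell$, with any initial value, and let $w$ be a weight.

(a) If $f=O(w)$, then $Ff=O(w)$.

(b) If $f$ is locally Lipschitz and $\dot f=O(w)$, then $Ff-f=O(w/\ell)$.

(c) If $f$ is locally Lipschitz, then $F\dot f=\ell f-F[\bar\ell f]$, where $\bar\ell=\ell+\dot\ell/\ell$ and the initial value on the right is suitably chosen. Hence $f=O(w)$ implies $F\dot f=O(\ell w)$.

*Proof:* The function $\varrho=|Ff|/w$ satisfies $\dot\varrho\le-(\ell-c)\varrho+\ell|f|/w$ almost everywhere. After a fixed time $t_0$ we have $\ell\ge2c$, so

$$\varrho\le\max\{\varrho(t_0),\,2\sup|f|/w\}.$$

On $[0,t_0]$, we have $|Ff|\le|Ff(0)|+\sup_{[0,t_0]}|f|$. This proves (a).

Direct differentiation shows that $Ff-f$ solves the filter equation with input $-\dot f/\ell$, and that $F\dot f-\ell f$ solves it with input $-\bar\ell f$. Now (b) and (c) follow from (a). ∎

**Lemma 3.2.** Let $S(\varphi)$ be a trigonometric polynomial with zero mean, and let $0<r\le1$.

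(a) If $f=O_r(w)$, then $F_\lambda[fS]=O(w\lambda\Omega^{-r})$.

(b) If $f=O_{1+r}(w)$, then $F_\lambda^2[fS]=O(w\lambda^2\Omega^{-1-r})$.

*Proof:* (a) Define $t^{(k)}$ by $\varphi(t^{(k)})=2\pi k$. Then $t^{(k+1)}-t^{(k)}\le2\pi/\Omega(t^{(k)})$. On $[t^{(k)},t^{(k+1)}]$ put

$$G(t)=(f/\Omega)(t^{(k)})\int_0^{\varphi(t)}S .$$

Since $S$ has zero mean, $G$ vanishes at every $t^{(k)}$. So $G$ is locally Lipschitz, and $G=O(w/\Omega)$. Moreover,

$$fS-\dot G=\Omega(t)\big[(f/\Omega)(t)-(f/\Omega)(t^{(k)})\big]S=O(w\Omega^{-r}).$$

Lemma 3.1(a) and (c) give $F_\lambda[fS]=O(w\Omega^{-r}+w\lambda/\Omega)$, as required.

(b) Let $S_1$ be the primitive of $S$ with zero mean, and let $f_1=f/\Omega$. Then $fS=\frac{d}{dt}(f_1S_1)-\dot f_1S_1$. By Lemma 3.1(c),

$$F_\lambda^2[fS]=F_\lambda[\lambda f_1S_1]-F_\lambda^2[\bar\lambda f_1S_1]-F_\lambda^2[\dot f_1S_1].$$

Here $\lambda f_1$ and $\bar\lambda f_1$ are $O_1(\lambda w/\Omega)$, and $\dot f_1=O_r(w/\Omega)$. Apply part (a) to each term, followed by Lemma 3.1(a) where there is a second filter. ∎

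The input of the $v$-filter in (10) has norm at most $\tau^{1/2}$, whatever the rest of the system does. Hence every solution satisfies

$$v,\hat d=O(\tau^{1/2}),\qquad \dot{\hat d}=O(\tau^{5/2}),\qquad \ddot{\hat d}=O(\tau^{9/2}). \tag{11}$$

These bounds let us analyze the estimator without knowing that the loop is stable.

**Lemma 3.3.** If a closed-loop solution satisfies $x=O(\tau)$ on $[0,t_1)$, then on that interval

$$\hat J-J_0=O(\tau^{-9}),\qquad \hat h-h=O(\tau^{-3}),\qquad \hat d-d=O(\tau^{-1}).$$

*Proof:* **Step 1: separating the response to the probe.** From (1), (3), (6) and (11),

$$\dot\omega=O(\tau^2),\qquad \dot q,\dot\eta,\dot\psi=O(\tau),\qquad \ddot q,\ddot\eta,\ddot\psi=O(\tau^2).$$

The chain rule then gives $d=O(1)$, $\dot d=O(\tau)$ and $d=O_\beta(\tau^2)$.

Put $a=1/(\tau\Omega)$ and

$$\omega_f=aPb_0,\qquad \omega_s=\omega-\omega_f,\qquad h_s=h-J_0\omega_f=J_0\omega_s+\delta\psi .$$

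Then $\omega_f=O(a)$ and $\dot\omega_f=\tau^{-1}Pb_1+(\dot a/a)\omega_f=O(\tau^{-1})$. Substituting into $J_0\dot\omega=u+d-\omega\times h-\delta\dot\psi$ gives the exact identity

$$J_0\dot\omega=\tau^{-1}b_1+g-M\omega_f-\omega_f\times J_0\omega_f, \tag{12}$$

where

$$\begin{aligned}g&=-k_1q_v-k_2\omega_s-\hat d+d-\omega_s\times h_s+\delta(K\eta+C\psi-C\delta^T\omega_s),\\ M&=k_2I+\delta C\delta^T+\omega_s^\times J_0-h_s^\times .\end{aligned} \tag{13}$$

The signals $\omega_s,h_s,M$ are $O(\tau)$, and their derivatives are $O(\tau^2)$. Hence $\dot g=O(\tau^3)$. The probe cancels in the equation for $\omega_s$:

$$J_0\dot\omega_s=g-M\omega_f-\omega_f\times J_0\omega_f-(\dot a/a)J_0\omega_f .$$

Differentiating this equation yields $\ddot\omega_s=O(\tau^3)$. Together with (11), we obtain

$$M=O_2(\tau^3),\qquad g=O_\beta(\tau^5). \tag{14}$$

**Step 2: the inertia.** By (12),

$$2\tau\dot\omega b_1^T=P+P(2b_1b_1^T-I)+2\tau Pg\,b_1^T+O(\tau/\Omega).$$

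Apply Lemma 3.2(a) with $r=1$ to the two oscillating terms. Since (S2) implies $\tau^{20}\le c\Omega$, we get

$$X=P+O(\tau^6\lambda/\Omega)=P+O(\tau^{-9}).$$

The map $(X,\epsilon)\mapsto(X^TX+\epsilon I)^{-1}X^T$ is smooth near $(P,0)$, where its value is $J_0$. Thus $\hat J-J_0=O(\tau^{-9})$ once $\tau$ exceeds a fixed constant. Before that time, the bound $|\hat J|\le\Omega^{1/2}$ suffices.

**Step 3: the momentum.** Again by (12),

$$\tau\Omega\,b_2\times\dot\omega=\Omega\,b_2\times Pb_1+\tau\Omega\,b_2\times Pg-b_2\times PMPb_0+O(a).$$

Regard the coefficients as frozen when taking means over $\varphi$. The first two terms have zero mean. Let $Y_s=-\langle b_2\times PMPb_0\rangle$ be the mean of the third.

By (14), all the zero-mean parts have coefficients that are $O_\beta(\tau^6\Omega)$. By Lemma 3.2(b) and (S2), their contribution to $Y$ is

$$O(\tau^6\lambda^2\Omega^{1-\beta})=O(\tau^{-4}).$$

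Since $\dot Y_s=O(\tau^2)$, Lemma 3.1(a) and (b) give $Y=Y_s+O(\tau^{-3})$.

To compute $Y_s$, we use two identities, valid for all $m\in\mathbb R^3$:

$$m^\times J_0+J_0m^\times=2\big(\Theta(J_0)m\big)^\times,\qquad Pm^\times P=\frac{(J_0m)^\times}{\det J_0}.$$

Both are immediate in a right-handed frame that diagonalizes $J_0$.

The terms $k_2I$ and $\delta C\delta^T$ in (13) are symmetric. By the first identity, the skew part of $M$ is therefore $-\big(h_s-\Theta(J_0)\omega_s\big)^\times$. The second identity and (5) give

$$Y_s=\frac{J_0\big(h_s-\Theta(J_0)\omega_s\big)}{\det J_0},\qquad\text{that is,}\qquad h_s=\operatorname{adj}(J_0)Y_s+\Theta(J_0)\omega_s. \tag{15}$$

Compare this with (9). We have $Y,\omega=O(\tau)$, and $h-h_s$ and $\omega-\omega_s$ are $O(a)$. With Step 2, this gives $\tilde h:=\hat h-h=O(\tau^{-3})$.

**Step 4: the disturbance.** Let $e=h-\zeta-d/\mu$. By (3) and (10),

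$$\dot e=-\mu e-\mu\tilde h+\omega\times\tilde h-\tfrac{d}{dt}(d/\mu)=\mu\big(O(\tau^{-3})-e\big).$$

Hence $e=O(\tau^{-3})$, and

$$d_0=d+\mu(e+\tilde h)=d+O(\tau^{-1}).$$

In particular, $d_0$ is bounded. The saturation in (10) changes it by at most $|d_0|^3/(2\tau)=O(\tau^{-1})$. Finally, $F_\mu d-d=O(\tau^{-1})$ by Lemma 3.1(b). Passing through the two filters in (10) gives $\hat d-d=O(\tau^{-1})$. ∎

### C. Nonlinear Regulation

Write (6) as

$$u+d=-k_1q_v-k_2\omega+p,\qquad p=d-\hat d+\tau^{-1}b_1 .$$

Let

$$E=\tfrac12(\omega^TJ_0\omega+|\psi|^2+\eta^TK\eta),\qquad V_0=E+2k_1(1-q_4).$$

From (1) and (3),

$$\dot V_0=-k_2|\omega|^2-\dot\eta^TC\dot\eta+\omega^Tp\le-\tfrac{k_2}2|\omega|^2+\tfrac1{2k_2}|p|^2. \tag{16}$$

At the equilibria $x=0$, $q_4=\pm1$, the function $V_0$ takes the values $V_+=0$ and $V_-=4k_1$.

**Lemma 3.4.** For every $R>0$ there are a smooth function $V(q,x)$ and constants $\varepsilon,c_R>0$ such that, for $|x|\le R$,

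$$\dot V\le-\varepsilon|y|^2+c_R|p|^2,\qquad |V-V_0|\le1,\qquad |V-V_\pm|\le c_R|y|^2\ \text{ if }\pm q_4\ge0. \tag{17}$$

The constants can be chosen uniformly on compact sets of parameters satisfying Assumption 2.1.

*Proof:* Write

$$\dot x=Ax+B(p-k_1q_v-\omega\times h),\qquad B=\operatorname{col}(P,0,0),$$

where $A$ includes the feedback $-k_2\omega$.

We first show that $A$ is Hurwitz. Along $\dot x=Ax$ we have $\dot E=-k_2|\omega|^2-\dot\eta^TC\dot\eta$, so no eigenvalue has positive real part. An eigenvalue $\mathrm i\nu$ would give a nonzero periodic or constant solution, on which $E$ is constant. This solution satisfies

$$\omega=0,\qquad C\dot\eta=0,\qquad \delta\ddot\eta=0,\qquad \ddot\eta+K\eta=0 .$$

For $\nu=0$ this contradicts $K>0$. For $\nu\ne0$ it contradicts the last condition of Assumption 2.1.

Let $Q$ solve $QA+A^TQ=-I$. For $|x|\le R$ we have $|\omega\times h|\le c|\omega|$. Young's inequality and $|q_v|\le1$ give constants $c',c''$ with

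$$\begin{aligned}\tfrac{d}{dt}(x^TQx)&\le-\tfrac12|x|^2+c'(|q_v|^2+|\omega|^2+|p|^2),\\ \tfrac{d}{dt}(q_v^Th)&\le-\tfrac{k_1}2|q_v|^2+c''(|\omega||x|+|p|^2).\end{aligned}$$

Consequently $U=x^TQx+\frac{2(c'+1)}{k_1}q_v^Th$ satisfies

$$\dot U\le-\tfrac14|y|^2+c(|\omega|^2+|p|^2).$$

Take $V=V_0+4\varepsilon U$ with $\varepsilon$ small. Then (16) gives the first inequality in (17). The other two follow from $|U|\le c|y|^2$ and $1-|q_4|\le|q_v|^2$. Uniformity holds because $Q$ depends continuously on the parameters. ∎

**Theorem 3.1.** Let $\gamma=1$, $1<\beta\le2$ and $k_1,k_2>0$, and let (S1)–(S3) hold. Consider any spacecraft satisfying Assumption 2.1, with any number of modes, and any initial state of the controller.

(i) The law (6), (8)–(10) solves Problem 2.1 for $\mathcal D^\beta$. Moreover, $u+d\to0$, and the estimates of Lemma 3.3 hold on $[0,\infty)$.

(ii) If $\tau=e^{\sigma t}$ with $\sigma>0$, then $|y(t)|\le ce^{-\kappa t}$ for every $\kappa<\min\{\sigma,\kappa_0\}$. Here $\kappa_0>0$ depends only on the spacecraft and on $k_1,k_2$. It is bounded away from zero on compact sets of parameters satisfying Assumption 2.1.

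*Proof:* (i) On the maximal interval of existence, (11) gives $p=O(\tau^{1/2})$. By (16), the monotonicity of $\tau$ and (S3),

$$V_0\le c(1+t\tau)\le c\tau^2 .$$

Hence $x=O(\tau)$. The states $\Xi,\xi,Y,\zeta$ successively solve linear equations whose inputs are bounded on bounded intervals. So the solution exists for all $t\ge0$.

Lemma 3.3 now gives $p=O(\tau^{-1})$. Thus $p\to0$, and $p\in L^2$ by (S3). Returning to (16), we find that $x$ is bounded. Therefore $u$ and $\dot y$ are bounded. By (17), $y\in L^2$, and Barbalat's lemma gives $y\to0$. It follows that $\dot\eta=\psi-\delta^T\omega\to0$ and $u+d\to0$.

(ii) For large $t$, we have $|x|\le1$ and $q_4$ has a fixed sign. Use Lemma 3.4 with $R=1$, and put $H(t)=\int_t^\infty|y|^2$. Integrating (17) over $[t,\infty)$ gives

$$\varepsilon H\le V-V_\pm+c_R\int_t^\infty|p|^2\le-c_R\dot H+ce^{-2\sigma t}.$$

With $\kappa_0=\varepsilon/(2c_R)$, this implies $H\le ce^{-2\kappa t}$. Since $|\dot y|\le c(|y|+|p|)$ and $y\to0$,

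$$|y(t)|^2\le c\int_t^\infty(|y|^2+|p|^2)\le ce^{-2\kappa t}.\qquad∎$$

**Remark 3.1.** Unlike the design in [1], the law contains no coupling matrix, damping matrix or disturbance model, and $k_1,k_2$ are arbitrary. The price is that $\lambda$, $\mu$ and $\Omega$ grow without bound, and the realization states $\Xi,\xi$ need not be bounded.

### D. Regulation with Finite Gains

Fix a smooth nondecreasing function $\theta$ that equals $s$ for $s\le0$ and is constant for $s\ge1$. *Freezing the law at time $T$* means replacing $\tau(t)$ and $\Omega(t)$ by their values at $T+\theta(t-T)$. After time $T+1$, the gains and the probing frequency are constant, and the law is periodic.

**Theorem 3.2.** Under the hypotheses of Theorem 3.1, fix a spacecraft, a bound on the initial states, a bound on the norm of $d\in\mathcal D^\beta$, and $\epsilon>0$. There is $T_0$ such that, if the law is frozen at any $T\ge T_0$, all spacecraft and controller states are bounded and

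$$\limsup_{t\to\infty}|y(t)|\le\epsilon .$$

*Proof:* Solutions exist for all time, by the same argument as before. The frozen functions satisfy (S1) and (S2) uniformly in $T$. Lemmas 3.1–3.3 use (S3) only to ensure that $\tau$ exceeds certain fixed constants after a fixed time. These lemmas therefore hold uniformly for large $T$.

*Boundedness.* Up to time $T$ the solution coincides with the unfrozen one. So $V_0\le V_*$ on $[0,T]$, for some $V_*\ge4k_1$ that is independent of $T$ and uniform over the given data. Choose $R$ such that $V_0\le V_*+2$ implies $|x|<R$, and take $V$ from Lemma 3.4.

As long as $|x|\le R$, Lemma 3.3 gives $|p|\le c/\tau(T)$ for $t\ge T$. Hence there is $r>0$, tending to zero as $T\to\infty$, such that

$$\dot V\le-\tfrac\varepsilon2|y|^2\quad\text{whenever }|y|\ge r. \tag{18}$$

For large $T$, the set $\{|y|\le r\}$ has two components $\mathcal N_\pm$, on which $|V-V_\pm|\le c_Rr^2\le1$. Thus $V\le V_*+1$ and $V_0\le V_*+2$ for $t\ge T$. So $|x|$ never reaches $R$. The controller states are outputs of stable filters with bounded inputs, so they are bounded too.

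*Accuracy.* By (18), the solution enters $\mathcal N_+\cup\mathcal N_-$, and every later excursion from this set ends in finite time. Since $V$ decreases during excursions, none leads from $\mathcal N_+$ to $\mathcal N_-$ when $r$ is small. So at most one excursion changes component.

Every other excursion satisfies $\frac\varepsilon2\int|y|^2\le2c_Rr^2$. Let $L$ bound $|\dot y|$ for $|x|\le R$ and $|p|\le1$. If $r\le\epsilon/2$, an excursion that reaches $|y|=\epsilon$ has $\int|y|^2\ge\epsilon^3/(8L)$. For small $r$ these two bounds are incompatible. Hence $|y|<\epsilon$ eventually. ∎

### E. Limits of Solvability

The laws in this subsection may use full knowledge of $J,\delta,C,K$.

**Theorem 3.3.** Let Assumption 2.1 hold.

(a) Let $\gamma=0$, and let $s$ be a root of $\det(s^2I+sC+K)$. No law achieves $\eta(t)=o(e^{t\operatorname{Re}s})$ for all initial states and all disturbances $d(t)$ with bounded derivatives of every order.

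(b) Let $\gamma=0$, let $z$ be an undamped mode of frequency $\nu$, and let $D>0$. No law achieves
$$\limsup_{t\to\infty}|\eta(t)|<\frac{D}{2\nu^2|\delta z|}$$
for all initial states and all $d=\bar d\sin\nu t$ with $|\bar d|\le D$.

(c) Let $\gamma=1$ and let a mode be undamped. Then Problem 2.1 has no solution for $\mathcal D^1$. If a law solves it for $\mathcal D^\beta$ with $1<\beta\le2$, then the torque that it produces for $d=0$ is never uniformly Hölder continuous with exponent $\beta-1$.

(d) Let $\gamma=1$ and let a mode be undamped, with frequency $\nu$. No smooth finite-dimensional autonomous law solves Problem 2.1 for the class $\{\bar d\sin\nu t:\bar d\in\mathbb R^3\}$ with bounded states and from all initial states of the controller.

*Proof:* Let $\tilde\eta$ solve $\ddot{\tilde\eta}+C\dot{\tilde\eta}+K\tilde\eta=0$. If $(q,\omega,\eta,u)$ is a closed-loop solution with $d=0$, then $(q,\omega,\eta+\tilde\eta,u)$ satisfies (1) and (2) with the disturbance

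$$\tilde d=\delta\ddot{\tilde\eta}+\gamma\,\omega\times\delta\dot{\tilde\eta}. \tag{19}$$

The measurements are unchanged, so this is a closed-loop solution for the same law.

(a) Take a nonzero solution $\tilde\eta=\operatorname{Re}(z_0e^{st})$. Since $\operatorname{Re}s\le0$, the disturbance $\tilde d=\delta\ddot{\tilde\eta}$ is admissible. The functions $\eta$ and $\eta+\tilde\eta$ cannot both be $o(e^{t\operatorname{Re}s})$.

(b) Take $\tilde\eta=Dz\sin(\nu t)/(\nu^2|\delta z|)$. Then $\tilde d$ is a sinusoid of amplitude $D$. By the triangle inequality, one of $\eta$ and $\eta+\tilde\eta$ violates the bound.

(c) Take $\tilde\eta=z\sin\nu t$, and suppose that the law succeeds for $d=0$. Then $x$ and $u$ are bounded, so $\dot x$ is bounded and $\tilde d\in\mathcal D^1$. But $\eta+\tilde\eta$ does not tend to zero. If $u$ is also uniformly Hölder continuous with exponent $\beta-1$, then so is $\dot\omega$, by (3). In that case $\tilde d\in\mathcal D^\beta$, and the law fails on that class.

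(d) Suppose such a law exists. For $d=0$, the positive limit set of any solution is nonempty and invariant. It therefore contains a solution with $\omega\equiv0$ and $\eta\equiv0$. Add $\tilde\eta=z\sin\nu t$ to this solution. By (19), the disturbance is $-\nu^2\delta z\sin\nu t$, and the vibration persists. ∎

**Corollary 3.1.** Let Assumption 2.1 hold and let a mode be undamped. For $\gamma\in\{0,1\}$ and $1\le\beta\le2$, Problem 2.1 is solvable for $\mathcal D^\beta$ if and only if $\gamma=1$ and $\beta>1$.

**Remark 3.2.** Part (d) shows that a guarantee of the kind sought in [1], with an autonomous law and bounded states, cannot extend to undamped modes. Part (c) shows that exact regulation on $\mathcal D^\beta$ then requires a torque of unbounded bandwidth. We do not claim that a growing frequency is necessary for the smaller class of multi-tone disturbances.

## IV. Example

We apply the theorems to the four-mode spacecraft of [1], with $J_{11}=20$. The discussion is analytical, and no simulation is reported. The data of [1] give

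$$K=\operatorname{diag}(1.2041,\,1.6284,\,2.7351,\,5.2409),\qquad J_0\approx\begin{bmatrix}10.40&-1.38&0.12\\-1.38&92.07&0.24\\0.12&0.24&3.00\end{bmatrix}.$$

The matrix $J_0$ is positive definite by diagonal dominance. The eigenvalues of $K$ are distinct, and no column of $\delta$ vanishes. Hence Assumption 2.1 holds for every $C\ge0$.

First let $C=0$, and consider the resonant disturbances $d=\bar d\sin\nu_1t$, where $\nu_1=\sqrt{1.2041}$. In the truncated model, Theorem 3.3(b) gives a positive lower bound on the worst-case residual vibration of every law. In the standard model, Theorem 3.1 with $\tau=1+t$ and $\Omega=\tau^{20}$ gives $(q_v,\omega,\eta,\dot\eta)\to0$.

Next let $C=\rho\operatorname{diag}(0.1229,0.2195,0.2646,0.1145)$ with $0\le\rho\le1$. The value $\rho=1$ is the one used in [1]. In the truncated model, Theorem 3.3(a) limits the decay rate that can be guaranteed over all smooth bounded disturbances to $0.05725\rho$. In the standard model, Theorem 3.1(ii) gives a single positive rate for all $\rho\in[0,1]$.

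## V. Conclusion

The gyroscopic torque of the appendages determines whether a flexible spacecraft with an undamped mode can be regulated under unknown smooth disturbances. When this term is present, a probe separates vibration from disturbance without a model, and a single law achieves global regulation whenever the undamped modes are coupled to the hub. When the term is absent, or when the disturbance is only Lipschitz, no law with bounded torque does so.

The analysis assumes finitely many modes, constant inertia, exact measurements and ideal actuators. The gains it requires are far larger than would be used in practice. Noise, limited actuator bandwidth and distributed appendages remain open.

## References

[1] Z. Bao, M. Lu, F. Deng, and J. Chen, "Attitude tracking of uncertain flexible spacecraft systems subject to unknown external disturbances," arXiv:2403.12542, 2024.

[2] Z. Chen and J. Huang, "Attitude tracking and disturbance rejection of rigid spacecraft by adaptive control," *IEEE Trans. Autom. Control*, vol. 54, 2009.

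[3] Z. Chen and J. Huang, "Attitude tracking of rigid spacecraft subject to disturbances of unknown frequencies," *Int. J. Robust Nonlinear Control*, vol. 24, 2014.

[4] A. G. Kelkar, S. M. Joshi, and T. E. Alberts, "Dissipative controllers for nonlinear multibody flexible space systems," *J. Guid. Control Dyn.*, vol. 18, 1995.

[5] S. Di Gennaro, "Passive attitude control of flexible spacecraft from quaternion measurements," *J. Optim. Theory Appl.*, vol. 116, 2003.

[6] C. Zhong, Z. Chen, and Y. Guo, "Attitude control for flexible spacecraft with disturbance rejection," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 53, 2017.

[7] T. Govindaraj, J.-P. Humaloja, and L. Paunonen, "Robust controllers for a flexible satellite model," arXiv:2204.03292, 2022.

[8] B. Li, H.-C. Zhou, and G. Weiss, "The linear regulator problem for passive systems with strong stability," arXiv:2607.07337, 2026.

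[9] B. Li and G. Weiss, "Adaptive output regulation of linear systems with unknown harmonic exosystems and additive noise," arXiv:2611.12768, 2026.

[10] M. R. J. Harandi, "Adaptive rejection of multisinusoidal disturbances with time-varying amplitudes and frequencies in a class of nonlinear systems," arXiv:2612.45177.

[11] M. L. J. Hautus, "Strong detectability and observers," *Linear Algebra Appl.*, vol. 50, 1983.

[12] P. L. Jansen and R. D. Lorenz, "Transducerless position and velocity estimation in induction and salient AC machines," *IEEE Trans. Ind. Appl.*, vol. 31, 1995.

[13] P. Combes, A. K. Jebai, F. Malrait, P. Martin, and P. Rouchon, "Adding virtual measurements by signal injection," in *Proc. Amer. Control Conf.*, 2016.

[14] B. Yi, R. Ortega, and W. Zhang, "Relaxing the conditions for parameter estimation-based observers of nonlinear systems via signal injection," *Syst. Control Lett.*, vol. 111, 2018.

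[15] C. T. Yilmaz, M. Diagne, and M. Krstic, "Exponential and prescribed-time extremum seeking with unbiased convergence," *Automatica*, 2025.

[16] A. De Luca and R. Mattone, "Actuator failure detection and isolation using generalized momenta," in *Proc. IEEE Int. Conf. Robot. Autom.*, 2003.

[17] F. Esfandiari and H. K. Khalil, "Output feedback stabilization of fully linearizable systems," *Int. J. Control*, vol. 56, 1992.
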